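# A Short Proof for Lifelong Learning with Branching Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, Hong and Lu (2021) proved that, in lifelong learning with growing sets of representations and predictors, one algorithm can have small regret on both adversarial and stochastic losses. Their construction nests two different learners, each of which needs an analysis in each setting. We give a short, self-contained proof of their guarantee using a single Prod learner. The weights of this learner always sum to one, which yields one regret inequality against sequences of actions. The adversarial bound and the two stochastic bounds follow by inserting three different sequences. The only probabilistic tool is a double-sampling lemma. The resulting bounds are slightly stronger than the original ones, and the gap-dependent bound does not grow with the horizon.

**Keywords:** Branching Experts; Lifelong Learning; Second-Order Bounds

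## 1. Introduction

In prediction with expert advice, a learner repeatedly picks a distribution over experts and tries to lose little more than the best of them. With branching experts, the learner can use only a growing set of representatives. Each one stands for a group of experts whose losses have been close so far, and new representatives appear when a group splits. In lifelong learning, an action is a pair consisting of a representation and a predictor. The benchmark keeps one representation throughout but changes its predictor from task to task.

The main result of Wu, Hong and Lu (2021), their Theorems 5 and 6, combines the two models. It gives one algorithm with an adversarial regret bound and two sharper stochastic bounds. Our aim is to obtain all three bounds from one short argument.

### 1.1. Related Works

#### 1.1.1. Branching Experts and Lifelong Learning

Branching experts were introduced by Gofer et al. (2013), and Cohen and Mannor (2017) treated approximate covers. The lifelong regret used here comes from Wu, Wang and Lu (2019).

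Wu, Hong and Lu (2021) proceed in three stages. They first analyze a variant of Hedge on surrogate losses, in both settings. They next analyze a variant of Prod that splits and mixes weights, again in both settings. Finally, they run the second algorithm on top of many copies of the first. The outer learner then receives losses that depend on the states of the inner learners, so these losses are not i.i.d. even when the original ones are. The authors identify the stochastic analysis of this composition as the demanding part of their work.

We know of no other proof of their result. Grant-Hagen (2026) studies lifelong learning under a stochastically constrained adversary, also with two levels of learners.

#### 1.1.2. Priors on Sequences of Experts

Fixed Share (Herbster and Warmuth, 1998) can be viewed as a Markov prior on sequences of experts (Vovk, 1999; Koolen and de Rooij, 2013). Mourtada and Maillard (2017) use such priors for growing sets under exp-concave losses, and they mention second-order aggregation as a possible extension. Our share rule is a small variation on the prior of their FreshMarkovHedge algorithm.

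#### 1.1.3. Second-Order Bounds and Stochastic Losses

Our weight update is the iProd rule of Koolen and van Erven (2015), which builds on Cesa-Bianchi et al. (2007) and Gaillard et al. (2014). Wu, Hong and Lu already use this update, with dyadic learning rates, for their outer learner. The self-bounding step that turns a second-order bound into a gap-dependent one is due to Gaillard et al. (2014).

Lemma 2 below adapts the double-sampling argument for consistent hypotheses (Vapnik and Chervonenkis, 1971; Blumer et al., 1989). In a related spirit, Wu, Heidari, Grama and Szpankowski (2022) exploit random data to cover a class by few sequences.

### 1.2. Roadmap

Section 2 gives the model and the bounds to be proved. Section 3 states two facts about a single growing set. Section 4 presents the algorithm, its regret inequality and the theorems. The appendices contain all proofs, and none relies on an outside result.

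### 1.3. Contribution

The tools above are known. What we add is a way of combining them that removes most of the work, based on two observations.

First, the two levels can be placed in the prior, so one learner suffices. There are then no surrogate losses, no separate analysis of Hedge, and no composition of learners.

Second, a representative is close to the optimum at *every* earlier step, so it behaves like a consistent hypothesis. After $s$ stochastic steps, its excess mean loss is $O(\varepsilon+(\log N)/s)$ in expectation. With a gap $\Delta\ge8\varepsilon$, the optimum itself is revealed within $O((\log N)/\Delta)$ expected steps. These rates are fast enough that the analysis can pay a full unit of loss per step while it waits. The number of branchings during the wait is irrelevant.

We prove the guarantee of their Theorems 5 and 6 for a new algorithm, which needs no additional feedback or prior knowledge. We do not reanalyze their particular Algorithm 3, and we do not revisit their other results.

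## 2. Preliminaries

We write $[n]=\{1,\dots,n\}$, and $\log$ has base 2. The $T$ steps are divided into $K$ consecutive tasks of lengths $T_1,\dots,T_K$. Step $s$ of task $k$ is also written $(k,s)$, and $k(t)$ is the task containing step $t$.

Let $G$ be the set of representations and $H$ the set of predictors. At step $t$, the learner is shown $k(t)$, a finite nonempty set $G_t\subseteq G$, and a finite nonempty set $H_t^g\subseteq H$ for each $g\in G_t$. It chooses a distribution $p_t$ on
$$X_t=\{(g,h): g\in G_t,\ h\in H_t^g\}.$$
It then observes the values on $X_t$ of a loss function $\ell_t:G\times H\to[0,1]$.

The sets $G_t$ are nondecreasing, and each $H_t^g$ is nondecreasing within a task. Let $N_G,N_H\ge2$ bound the sizes of these active sets. The sets $G$ and $H$ may be much larger. If they are infinite, the usual measurability conditions are understood.

The branching model of Wu, Hong and Lu consists of two cover conditions and a tree structure. We state them with $\varepsilon=\max\{\varepsilon_G,\varepsilon_H\}$.

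**Assumption 2.1.** *Each $g\in G$ has a representative $\pi_t(g)\in G_t$, equal to $g$ if $g\in G_t$, such that $|\ell_\tau(g,h)-\ell_\tau(\pi_t(g),h)|\le\varepsilon$ for all $h\in H$ and $\tau<t$.*

**Assumption 2.2.** *For $g\in G_t$, each $h\in H$ has a representative $\pi_t^g(h)\in H_t^g$ such that $|\ell_\tau(g,h)-\ell_\tau(g,\pi_t^g(h))|\le\varepsilon$ for all $\tau<t$ in the current task.*

**Assumption 2.3.** *Representatives follow the branching tree: $\pi_t(g)$ is either $\pi_{t-1}(g)$ or a child of it revealed at step $t$. A child inherits the predictors of its parent, so $H_t^{\pi_t(g)}$ is nondecreasing within a task.*

Fix a benchmark $x_t^*=(g^*,h^*_{k(t)})$. The instantaneous regret and the total regret are
$$r_t(x)=\langle p_t,\ell_t\rangle-\ell_t(x)\in[-1,1],\qquad \mathcal R=\sum_{t=1}^T r_t(x_t^*).$$
For the representatives of the benchmark, write
$$\bar g_t=\pi_t(g^*),\qquad \bar H_t=H_t^{\bar g_t},\qquad \bar h_t=\pi_t^{\bar g_t}(h^*_{k(t)}).$$
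Let $M_{g^*}$ count the maximal intervals on which $\bar g_t$ is constant. Let $M_H$ count the maximal intervals on which both the task and $\bar H_t$ are constant. Thus $M_{g^*}$ counts the first step and the branchings that change $\bar g_t$, while $M_H$ counts the task starts and the branchings of its predictors.

In the **adversarial setting**, the losses, the branching and the benchmark are arbitrary.

In the **stochastic setting**, the task lengths are fixed. The losses are independent, and within task $k$ they are identically distributed with mean $\mu_k$. The active sets and representatives at step $t$ may depend on earlier losses, and $\ell_t$ is independent of everything that precedes it. Here $N_G$, $N_H$ and $M_{g^*}$ denote almost-sure upper bounds. The benchmark is optimal in every task, with a gap $\Delta\in[0,1]$:
$$\mu_k(x)\ge\mu_k(g^*,h_k^*)+\Delta\qquad\text{for all }k\text{ and all }x\ne(g^*,h_k^*).$$
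This $\Delta$ is the quantity $\min\{\Delta_G,\Delta_H\}$ of the original paper. The pseudo-regret is
$$\bar{\mathcal R}=\mathbb E\sum_t\big(\langle p_t,\mu_{k(t)}\rangle-\mu_{k(t)}(x_t^*)\big)=\mathbb E\,\mathcal R .$$

**The bounds to be proved.** Put $R_G=\sqrt{T(M_{g^*}\log N_G+\log T)}$ and $R_H=\sqrt{TK\log N_H}$. Theorems 5 and 6 of Wu, Hong and Lu give one algorithm that satisfies
$$\mathcal R=O\big(R_G+\sqrt{TM_H\log N_H}+\varepsilon T\big)\tag{1}$$
in the adversarial setting, and
$$\bar{\mathcal R}=\begin{cases}O\Big(\min\Big\{\dfrac{\log(N_GT)+K\log N_H}{\Delta},\ R_G+R_H\Big\}\Big)&\text{if }\varepsilon\le\Delta/8,\\[2mm] O(R_G+R_H+\varepsilon T)&\text{otherwise}\end{cases}\tag{2}$$
in the stochastic setting.

## 3. A single growing set

**The share rule.** Given finite nonempty sets $A_1,\dots,A_T$, consider a Markov chain that starts uniformly on $A_1$. From an element $y$ of the current set $A$, it moves to an element $y'$ of the next set $A'$ with probability
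$$q_{A,A'}(y,y')=\rho\,\mathbf 1\{y'=y\}+\frac{1-\rho}{|A'|},\qquad \rho=\begin{cases}|A|/|A'|&\text{if }A\subseteq A',\\0&\text{otherwise.}\end{cases}$$

Call a path $y_t\in A_t$ *admissible* if $y_t=y_{t-1}$ whenever $A_t=A_{t-1}$. A *run* is an interval of steps on which $y_t$ is constant and $A_t$ is nondecreasing. A path *has $m$ runs* if $[T]$ can be cut into at most $m$ runs. Appendix A.1 proves the following.

**Lemma 1.** *If $|A_t|\le N$ for all $t$, an admissible path with $m$ runs has probability at least $N^{-2m}$.*

**Waiting paths.** Let $z_t$ be targets that change only at steps where $A_t$ changes. The path that *waits for* these targets takes $y_t=z_t$ if $z_t\in A_t$. Otherwise it keeps $y_{t-1}$ if that is possible, and picks any element of $A_t$ if it is not.

This path is admissible. An interval on which the target is constant and $A_t$ is nondecreasing splits into at most two runs, one before the target appears and one after.

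**Consistent choices.** The second fact says that an element which has looked good at every step is good in the mean. The proof is in Appendix A.2.

**Lemma 2.** *Let $f_1,\dots,f_n:Z\to[-1,1]$ be independent random functions with means $\bar f_t$. Let $\alpha,\beta\ge0$ and $N\ge2$. Suppose that, almost surely, $Z$ can be partitioned into at most $N$ cells such that each $f_t$ with $t<n$ varies by at most $\beta$ on each cell. Let $S\in\{0,\dots,n\}$ and $z\in Z$ be random variables with $f_t(z)\le\alpha$ for all $t<S$. Then*
$$\mathbb E\sum_{t\le S}\big(\bar f_t(z)-\alpha-\beta\big)\le5\log N .$$

The partition, $S$ and $z$ may all depend on the whole sample. This is what lets our bounds depend on the sizes of the active sets, even under adaptive branching.

## 4. Lifelong learning with branching experts

**Algorithm.** Regard each task as having its own copy of $H$, so that predictor sets of different tasks are disjoint. Apply the share rule first to the representation and then to the predictor:
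$$Q_1(g,h)=\frac1{|G_1|\,|H_1^g|},\qquad Q_t\big((g,h),(g',h')\big)=q_{G_{t-1},G_t}(g,g')\;q_{H_{t-1}^g,H_t^{g'}}(h,h').$$
For integers $j\ge1$, let $\eta_{t,j}=2^{-j}$ if $t\ge2^{j-1}$, and $\eta_{t,j}=0$ otherwise. Start from $w_1(j,x)=Q_1(x)/(j(j+1))$. At step $t$, play
$$p_t(x)\ \propto\ \sum_j\eta_{t,j}\,w_t(j,x),\qquad x\in X_t .$$
After seeing $\ell_t$ and the next active sets, put
$$w_{t+1}(j,x')=\sum_{x\in X_t}w_t(j,x)\,\big(1+\eta_{t,j}r_t(x)\big)\,Q_{t+1}(x,x').$$

The weights are nonnegative, and those with $j=1$ have a positive sum, so $p_t$ is well defined. The algorithm needs none of $T,K,N_G,N_H,M_{g^*},M_H,\varepsilon,\Delta$.

All indices $j$ whose rate is still zero share one weight vector up to scaling. Step $t$ therefore takes $O(N_GN_H\log 2t)$ arithmetic operations, with an extra factor $N_G$ at steps where the set of representations grows.

**Regret bounds.** The next lemma, proved in Appendix B.1, is the only property of the algorithm that we use. It holds for every loss sequence, so the path may be chosen in hindsight.

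**Lemma 3.** *Let $x_t=(g_t,h_t)$, where $(g_t)$ is an admissible path through $(G_t)$ with $m_G$ runs, and $(h_t)$ is an admissible path through $(H_t^{g_t})$ with $m_H$ runs. Put $c=m_G\log N_G+m_H\log N_H$. For every $\theta\in(0,1]$,*
$$\sum_t r_t(x_t)\le\frac5\theta\Big(c+\log\log\frac4\theta\Big)+\theta\sum_t r_t(x_t)^2.\tag{3}$$
*In particular,*
$$\sum_t r_t(x_t)\le6\sqrt{T(c+\log\log4T)}.\tag{4}$$

Let $R_G'=\sqrt{T(M_{g^*}\log N_G+\log\log4T)}$. A path that follows the representatives gives the adversarial bound (Appendix B.2).

**Theorem 4.** *In the adversarial setting,*
$$\mathcal R\le7R_G'+7\sqrt{TM_H\log N_H}+4\varepsilon T .$$

Waiting paths give the stochastic bounds (Appendix B.3). Part (a) waits for an early representative of each $h_k^*$, and part (b) waits for the benchmark itself.

**Theorem 5.** *In the stochastic setting, the following hold.*

*(a) For every $\varepsilon$ and $\Delta$,*
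$$\bar{\mathcal R}\le7R_G'+16R_H+8\varepsilon T .$$

*(b) If $\Delta>0$ and $\varepsilon\le\Delta/8$, then*
$$\bar{\mathcal R}\le\frac{200}\Delta\Big(\log N_G+K\log N_H+\log\log\frac8\Delta\Big).$$

Compared with (1) and (2), the term $\log T$ under the square root has become $\log\log4T$, and the bound in part (b) does not involve $T$. Appendix B.4 checks that every case of the original statement follows.

**Corollary 6.** *The algorithm satisfies both (1) and (2).*

## Appendix A. Proofs in Section 3

### A.1. Proof of Lemma 1

Consider a run $[u,v]$. The move into step $u$ has probability at least $|A_u|^{-2}$. Indeed, it has probability $1/|A_1|$ if $u=1$, and probability $1$ if $A_u=A_{u-1}$. In all other cases $1-\rho\ge1/|A_u|$.

The remaining moves of the run have joint probability at least
$$\prod_{t=u+1}^v\frac{|A_{t-1}|}{|A_t|}=\frac{|A_u|}{|A_v|}.$$
Each run therefore contributes a factor of at least $1/(|A_u||A_v|)\ge N^{-2}$. ∎

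### A.2. Proof of Lemma 2

Let $(f_t')$ be a copy of $(f_t)$ independent of everything else, and put
$$V=\#\{t<S: f_t'(z)>\alpha+\beta\}.$$
We have $f'_t(z)-\alpha-\beta\le\mathbf 1\{f'_t(z)>\alpha+\beta\}$, and the term $t=S$ is at most 1. So the expectation in the lemma is at most $1+\mathbb EV$.

Intersecting the partitions for the two samples gives at most $N^2$ cells, on each of which every $f_t$ and $f'_t$ with $t<n$ varies by at most $\beta$. The existence of such a partition depends only on the unordered pairs $\{f_t,f_t'\}$. Condition on these pairs and fix one such partition. Independent fair coins now decide which member of each pair is $f_t$.

Call a step $t<n$ *marked* for a cell if some member of its pair exceeds $\alpha$ on the whole cell. The marks do not depend on the coins. At a marked step, $f_t$ exceeds $\alpha$ on the whole cell with probability at least $1/2$.

Every step counted by $V$ is marked for the cell of $z$. Hence, if $V\ge m$, that cell has at least $m$ marked steps before $S$. At none of its first $m$ marked steps does $f_t$ exceed $\alpha$ on the whole cell, because $f_t(z)\le\alpha$. For a fixed cell this has probability at most $2^{-m}$. A union bound over the cells gives
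$$\mathbb EV\le\sum_{m\ge1}\min\{1,N^22^{-m}\}\le2\log N+2 .$$
Finally, $2\log N+3\le5\log N$. ∎

## Appendix B. Proofs in Section 4

### B.1. Proof of Lemma 3

The initial weights sum to 1. Multiplication by $1+\eta_{t,j}r_t(x)$ preserves the sum, because $\sum_{j,x}\eta_{t,j}w_t(j,x)r_t(x)$ is a multiple of $\sum_xp_t(x)r_t(x)=0$. The stochastic matrix $Q_{t+1}$ preserves it too.

By Lemma 1, applied to each coordinate, the path $(x_t)$ has probability at least $2^{-2c}$ under $Q_1,\dots,Q_T$. Keeping only the weight that travels along this path gives, for every $j$,
$$\frac{2^{-2c}}{j(j+1)}\prod_{t=1}^T\big(1+\eta_{t,j}r_t(x_t)\big)\le1 .$$

Choose $j\ge1$ with $\eta=2^{-j}\in[\theta/2,\theta)$, so that $j+1\le\log(4/\theta)$. Take natural logarithms and use $\ln(1+u)\ge u-u^2$ for $u\ge-1/2$. This gives
$$\sum_{t\ge1/(2\eta)}r_t(x_t)\le\frac2\eta\Big(c+\log\log\frac4\theta\Big)+\eta\sum_tr_t(x_t)^2 .$$
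The earlier steps contribute at most $1/(2\eta)\le1/\theta$, and (3) follows.

Inequality (4) is trivial if $c+\log\log4T\ge T$. Otherwise, apply (3) with $\theta=\sqrt{(c+\log\log4T)/T}\in[1/T,1]$ and use $r_t(x_t)^2\le1$. ∎

### B.2. Proof of Theorem 4

Put $d_t(h)=\ell_t(g^*,h)-\ell_t(x_t^*)$. For steps $\tau<t$ of the same task and any $h\in H$, Assumptions 2.1 and 2.2 and the triangle inequality give
$$\big|\ell_\tau(g^*,h)-\ell_\tau(\bar g_t,\pi_t^{\bar g_t}(h))\big|\le2\varepsilon,\qquad d_\tau(\bar h_t)\le3\varepsilon.\tag{5}$$

By Assumption 2.3, the path $(\bar g_t)$ is admissible and has $M_{g^*}$ runs. Whenever $\bar g_t=\bar g_{t+1}$, Assumption 2.1 gives $\ell_t(\bar g_t,h)\le\ell_t(g^*,h)+\varepsilon$ for all $h$. The number of other steps is at most $\min\{M_{g^*},T\}\le R'_G$.

Hence, for any admissible path $(h_t)$ through $(\bar H_t)$ with $m$ runs, applying (4) to $x_t=(\bar g_t,h_t)$ yields
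$$\mathcal R\le7R_G'+6\sqrt{Tm\log N_H}+\varepsilon T+\sum_td_t(h_t).\tag{6}$$

On each of the $M_H$ maximal intervals $[u,v]$ on which the task and $\bar H_t$ are constant, take $h_t=\bar h_v$. This path is admissible and has $M_H$ runs. By (5), $d_t(h_t)\le3\varepsilon$ except possibly at the right endpoints. Thus $\sum_td_t(h_t)\le M_H+3\varepsilon T$. Since $M_H\le\sqrt{TM_H}$, the theorem follows from (6). ∎

### B.3. Proof of Theorem 5

Let $\delta_k(h)=\mu_k(g^*,h)-\mu_k(g^*,h_k^*)$, the mean of $d_t(h)$ in task $k$. We apply Lemma 2 to the functions $d_t$ of this task.

For the cells, take the fibres of $\pi_e^{\bar g_e}$, where $e$ is the last step of the task. By (5), we may use $\beta=4\varepsilon$, and $\alpha=3\varepsilon$ for $z=\bar h_{(k,S)}$. So for every random $S\in\{0,\dots,T_k\}$,
$$\mathbb E\Big[S\,\big(\delta_k(\bar h_{(k,S)})-7\varepsilon\big)\Big]\le5\log N_H.\tag{7}$$
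Here and below, the choice of $z$ is immaterial when $S=0$.

**Part (a).** Let $s_k=\min\{T_k,\lceil\sqrt{T_k\log N_H}\,\rceil\}$. Let $(h_t)$ be the path through $(\bar H_t)$ that waits, in task $k$, for $z_k=\bar h_{(k,s_k)}$. This path has $2K$ runs.

After step $s_k$ of task $k$, the path equals $z_k$, and the losses are independent of $z_k$. By (7) with $S=s_k$,
$$\mathbb E\sum_{t:\,k(t)=k}d_t(h_t)\le s_k+(T_k-s_k)\Big(7\varepsilon+\frac{5\log N_H}{s_k}\Big)\le7\sqrt{T_k\log N_H}+7\varepsilon T_k .$$
By Cauchy–Schwarz, the sum over tasks is at most $7R_H+7\varepsilon T$. Take expectations in (6) with $m=2K$, and use $6\sqrt2+7\le16$.

**Part (b).** We first bound the time needed for the benchmark to appear.

For $k\in[K]$, let $S_k$ be the last $s$ with $h_k^*\notin\bar H_{(k,s)}$, or 0 if there is none. If $S_k>0$, then $\bar h_{(k,S_k)}\ne h_k^*$, so its gap is at least $\Delta$. Since $\Delta-7\varepsilon\ge\Delta/8$, inequality (7) gives
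$$\mathbb ES_k\le\frac{40\log N_H}\Delta .$$

Likewise, let $S_0$ be the last $t$ with $g^*\notin G_t$, or 0 if there is none. Apply Lemma 2 over all $T$ steps to
$$f_t(g)=\ell_t(g,h^*_{k(t)})-\ell_t(x_t^*),$$
with $S=S_0$, $z=\bar g_{S_0}$, and the fibres of $\pi_T$ as cells. Assumption 2.1 allows $\alpha=\varepsilon$ and $\beta=2\varepsilon$. If $S_0>0$, then $z\ne g^*$, so $\bar f_t(z)\ge\Delta$ for every $t$. Since $\Delta-3\varepsilon\ge5\Delta/8$,
$$\mathbb ES_0\le\frac{8\log N_G}\Delta .$$

Now let $(g_t)$ wait for $g^*$ in the sets $G_t$, and let $(h_t)$ wait for $h^*_{k(t)}$ in the sets $H_t^{g_t}$. The first path has two runs. Time splits into at most $K+1$ intervals on which both the task and $g_t$ are constant, so the second path has $2(K+1)\le4K$ runs.

We have $(g_t,h_t)=x_t^*$ at all but at most $B=S_0+S_1+\dots+S_K$ steps. At each exceptional step, replacing $(g_t,h_t)$ by $x_t^*$ changes both $r_t$ and $r_t^2$ by at most 1. So (3) with $\theta=\Delta/2$ gives
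$$\mathcal R\le\frac32B+\frac{10}\Delta\Big(2\log N_G+4K\log N_H+\log\log\frac8\Delta\Big)+\frac\Delta2\sum_tr_t(x_t^*)^2.\tag{8}$$

Set $p_t(x_t^*)=0$ when $x_t^*\notin X_t$. Then $r_t(x_t^*)^2\le|r_t(x_t^*)|\le1-p_t(x_t^*)$. Every pair other than $x_t^*$ has gap at least $\Delta$, so
$$\Delta\,\mathbb E\sum_t\big(1-p_t(x_t^*)\big)\le\bar{\mathcal R}.$$
The last term of (8) therefore has expectation at most $\bar{\mathcal R}/2$. Taking expectations in (8) and rearranging,
$$\bar{\mathcal R}\le\frac1\Delta\Big(64\log N_G+200K\log N_H+20\log\log\frac8\Delta\Big).\qquad∎$$

### B.4. Proof of Corollary 6

Since $R_G'=O(R_G)$, Theorem 4 gives (1), and Theorem 5(a) gives the second case of (2).

Suppose that $\varepsilon\le\Delta/8$, and put $L=\log(N_GT)+K\log N_H$. The bound $\bar{\mathcal R}=O(L/\Delta)$ follows from Theorem 5(b) if $\Delta\ge1/T$, and from $\bar{\mathcal R}\le T$ otherwise.

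It remains to show that $\bar{\mathcal R}=O(R_G+R_H)$. Note that $\sqrt{TL}\le R_G+R_H$. If $\Delta\ge\sqrt{L/T}$, then $L/\Delta\le\sqrt{TL}$, and the bound just proved suffices. Otherwise $8\varepsilon T\le\Delta T\le\sqrt{TL}$, and Theorem 5(a) suffices. ∎
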